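\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Alg}{\mathrm{Alg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OFF}{\mathrm{OFF}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lmin}{\ell_{\min}}
\newcommand{\lmax}{\ell_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Adversarial Errors Cost Only a Polylogarithmic Factor\\
on Single-Sink Trees with Constant Speed-up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online scheduling of packets of different lengths that must cross several unreliable links. The network is a tree of $n$ links directed towards one sink, and an unrestricted adversary controls all arrivals and errors. Buffers are unbounded, and a central scheduler learns of each arrival and error at once. On one link, a constant fraction of the offline optimal throughput is known to be achievable. On a path with $k$ packet lengths, a deterministic algorithm without speed-up can be held to a fraction $1/\min\{n+1,k\}$. We show that a constant speed-up reduces this loss exponentially. With speed-up $4$, a deterministic algorithm has relative throughput $\Omega(1/(\log^2 k\,\log(nk)))$ on every such tree. Against an oblivious adversary, a randomized algorithm achieves the same with any fixed speed-up above $1$. With speed-up $O(\ep^{-1}\log^2k\,\log(nk/\ep))$, the deterministic algorithm has relative throughput $1-\ep$. The dependence on $n$ is nearly optimal, even for randomized algorithms. When $\log n\le k\le 2^{(\log n)^{o(1)}}$, the worst-case loss at any constant speed-up of at least $4$ is $(\log n)^{1\pm o(1)}$, and so is the speed-up needed for relative throughput $1-\ep$, for fixed $\ep<1/2$.
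\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Fern\'andez Anta, Georgiou, Kowalski, Widmer and Zavou~\cite{FGKWZ} asked how much traffic an online sender can deliver over a link whose errors are placed by an adversary. They measured this by the \emph{relative throughput}, the long-run ratio between the total length that the sender delivers and the offline optimum. For two packet lengths they showed that instantaneous error feedback makes a constant ratio possible. The same is now known for any finite number of lengths~\cite{JKL}, and a sender that is four times faster than the optimum loses nothing~\cite{BJSV}.

These results concern a single hop. In a network, a packet is worth something only when it reaches its destination, and the sender on an early link does not know which lengths the later links will let through. Short packets are the safer choice. However, spending a long error-free period on them may strand a long packet that the optimum delivers. The adversary can pose this dilemma again at every hop. Reserving a share of every link for each of the $k$ lengths avoids the dilemma, but gives up a factor of $k$. We ask whether a loss that is polynomial in the network size or in $k$ is unavoidable. If it were, the benefit of instantaneous feedback found in~\cite{FGKWZ} would largely be confined to one link.

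\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Speed-up $s$ & Algorithms & Upper Bound & Lower Bound\\ \hline\hline
$1$ & deterministic & $1/\min\{n+1,k\}$ & --\\ \hline
constant, $s>1$ & randomized & $O(\log\log\log n/\log n)$ & $\Omega(1/(\log^2k\,\log(nk)))$\\ \hline
constant, $s\ge4$ & deterministic & $O(\log\log\log n/\log n)$ & $\Omega(1/(\log^2k\,\log(nk)))$\\ \hline
$s\le(\log n-1)/14$ & randomized & $1/2$ & --\\ \hline
some $s=O(\ep^{-1}\log^2k\,\log(nk/\ep))$ & deterministic & -- & $1-\ep$\\ \hline
\end{tabular}
\caption{Relative throughput on single-sink trees with $n$ links and at most $k$ packet lengths. Lower bounds are guarantees of algorithms and hold for all trees and lengths. Upper bounds hold on a path with suitable lengths. Except in the first row, they assume $k\ge\log n$. Randomized algorithms face an oblivious adversary.}
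\label{tab}
\end{table}

\paragraph{Contributions.}
We show that for traffic gathered at one sink, a constant speed-up makes the loss polylogarithmic. Table~\ref{tab} lists the bounds. As in~\cite{FGKWZ}, algorithms give lower bounds on the relative throughput and adversaries give upper bounds.

\medskip\noindent\emph{Problem outline:}
The network is a tree of $n$ links directed towards a sink. Packets arrive at any node, and each link has its own errors. The load, the errors and the buffers are all unbounded. The scheduler is central and has instantaneous feedback from all links. It may transmit $s$ times faster than the offline optimum, and it may leave links idle (Section~\ref{sec:model}).

\medskip\noindent\emph{Bounds for algorithms:}
Our main result is Theorem~\ref{thm:main}. With $s=4$, a deterministic algorithm has relative throughput $\Omega(1/(\log^2k\,\log(nk)))$. With a speed-up that is polylogarithmic for fixed $\ep$, it has relative throughput $1-\ep$. For example, on a path with $k=n+1$ lengths, no deterministic algorithm without speed-up exceeds $1/(n+1)$, whereas speed-up $4$ gives $\Omega(1/\log^3n)$. Lengths in the same dyadic range count only once in $k$. The result therefore also covers arbitrary real lengths in $[\lmin,\lmax]$, and its dependence on $\gamma=\lmax/\lmin$ is then polynomial in $\log\log\gamma$.

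\medskip\noindent\emph{Bounds for adversaries:}
On a path with at most $\log n$ suitable lengths, every algorithm with constant speed-up loses a factor $\Omega(\log n/\log\log\log n)$, and relative throughput above $1/2$ requires speed-up $\Omega(\log n)$ (Section~\ref{sec:upper}). This determines both quantities up to a factor $(\log n)^{o(1)}$ when $\log n\le k\le2^{(\log n)^{o(1)}}$ (Corollary~\ref{cor:tight}). The Appendix shows that the main result fails without speed-up (for deterministic algorithms), and also when packets have different destinations.

\medskip\noindent\emph{The method:}
Our algorithm, Round-Shift, keeps the traffic in containers. Each container has a label that bounds the lengths inside it. If a link forwards one container of every label that fits, the containers keep pace with any offline schedule. The cost is the number of labels waiting at a node. When there are too many, we round labels \emph{down} by clearing a binary digit, which can happen to a container only $\lceil\log k\rceil$ times. To make the smaller labels true, we shift the contents, so that each rounded container is refilled from those with smaller labels. This leaves a deficit at the bottom of the sequence and a larger surplus at the top. An exponential potential shows that almost no container accumulates a significant deficit, however many hops it travels.

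\medskip\noindent\emph{A note on randomization:}
Against an oblivious adversary, one random choice at the start of the execution replaces speed-up $4$ by $1+\delta$, at the price of a factor that depends only on $\delta$. The upper bounds of Section~\ref{sec:upper} hold against this weaker adversary too.

\paragraph{Related work.}
For one link and two lengths with ratio $\gamma$, the optimal deterministic relative throughput is $\lfloor\gamma\rfloor/(\gamma+\lfloor\gamma\rfloor)$~\cite{FGKWZ}. Jurdzi\'nski, Kowalski and Lory\'s~\cite{JKL} proved that for more lengths it is the minimum of this expression over all pairs. B\"ohm, Je\.z, Sgall and Vesel\'y~\cite{BJSV} proved that speed-up $4$ suffices for ratio $1$ and that speed-up about $2.618$ is necessary. Parallel channels and machines are treated in~\cite{FGKZ,GJL}. We know of no published bound for links in series in this model.

Multi-hop networks with adversarial links have mostly been studied from the viewpoint of stability, under a load that the network can carry~\cite{ABBS,CCK,LJA}. Awerbuch, Brinkmann and Scheideler~\cite{ABS} allow overload, with uniform packets, and compare with an optimum that has bounded buffers. Here the optimum may store any amount of traffic, and the difficulty comes from the different lengths.

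Three of our ingredients have precedents. Limiting the number of distinct values by merging them along a fixed binary hierarchy is the idea of the q-digest of Shrivastava et al.~\cite{SBAS}. A packet cannot be rounded as a stored value can, which is why we need the shift and its analysis. The geometrically growing frames of Section~\ref{sec:packets} follow the preambles of~\cite{FGKWZ,JKL,BJSV} and the doubling strategy for online bidding~\cite{CKNY}. The random choice is the classify-and-randomly-select method~\cite{ABFR}.

\section{Model}\label{sec:model}

\paragraph{Network setting.}
The network is a rooted tree whose root is the \emph{sink}. Each of the $n$ other nodes $v$ has a link to its parent, which we call link $v$. Links do not interfere with each other, and each carries one packet at a time. A node can forward a packet only after receiving all of it. Buffers are unbounded.

\paragraph{Arrival model.}
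An arrival pattern gives the time, the node and the length of each packet. The lengths come from a known set $\Lambda\subseteq[\lmin,\lmax]$ with $\lmin>0$. We write $k\ge2$ for an upper bound on the number of intervals $[2^j\lmin,2^{j+1}\lmin)$ that meet $\Lambda$, and we say that $\Lambda$ has at most $k$ \emph{scales}. A set of $k$ lengths has at most $k$ scales, and every $\Lambda$ has at most $1+\log(\lmax/\lmin)$. Logarithms are binary.

\paragraph{Packet bit errors.}
An error pattern gives a set of instants for each link. Every bounded time interval contains finitely many arrivals and errors. A transmission fails if an error on its link falls in its interior. The link is then free at once, and the packet stays at the sender. A \emph{gap} of a link is the period between two consecutive errors, where time $0$ counts as an error and the last gap may be infinite. With \emph{speed-up} $s\ge1$, a packet of length $\ell$ takes time $\ell/s$. Offline schedules always have $s=1$.

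\paragraph{The power of the adversary.}
An online algorithm knows the tree, the set $\Lambda$, and all arrivals and errors so far. It may idle, but it may not abort a transmission. The adversary knows the algorithm and chooses both patterns. It is \emph{oblivious}: it does not see the algorithm's random bits. This is no restriction when the algorithm is deterministic.

\paragraph{Efficiency metric: \emph{Relative throughput}.}
Let $L_{\Alg}(t)$ be the total length that $\Alg$ delivers to the sink by time $t$. Let $L_{\OPT}(t)$ be the maximum of this quantity over offline schedules. Following~\cite{FGKWZ}, we set
\[
T_{\Alg}=\inf\ \liminf_{t\to\infty}\frac{\E[L_{\Alg}(t)]}{L_{\OPT}(t)},
\]
where the infimum is over the patterns with $L_{\OPT}(t)\to\infty$. Additive constants, written $C$, may depend on the tree, on $\Lambda$ and on the parameters of the algorithm, but not on the patterns or on $t$.

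\section{Upper Bounds}\label{sec:upper}

It is enough to construct bad executions of finite duration.

\begin{lemma}\label{lem:repeat}
Fix the network, $\Lambda$, $s$ and $r$. Suppose that for every algorithm and every $X$ there are patterns on a finite interval $[0,t]$ with $L_{\OPT}(t)\ge X$ and $\E[L_{\Alg}(t)]\le rL_{\OPT}(t)$. Then every algorithm has $T_{\Alg}\le r$. The same holds within the class of deterministic algorithms.
\end{lemma}

\begin{proof}
We concatenate such patterns. Suppose that $i-1$ parts have been built, containing packets of total length $Y$. Put an error on every link. If we regard transmissions of old packets as idle time, then from now on $\Alg$ acts as an online algorithm in a fresh execution. Append the patterns for that algorithm with $X=i(Y+1)$. Old packets contribute at most $Y$ to $L_{\Alg}$, so the ratio at the end of part $i$ is at most $r+1/i$.
\end{proof}

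The adversary keeps a link \emph{closed} by placing errors less than $\lmin/s$ apart. Links are closed unless we say otherwise. We use the lengths
\begin{equation}\label{eq:lengths}
\ell_c=(\lfloor s\rfloor+1)^{c-1},\qquad c=1,\dots,k .
\end{equation}
A \emph{$c$-gap} is a gap of duration $\ell_c$. An offline schedule $\OFF$ can fill it exactly with packets of any one length up to $\ell_c$. In a $c$-gap the algorithm sends total length at most $s\ell_c$, and it sends no packet longer than $\ell_c$.

\begin{theorem}\label{thm:upper}
Let $k>s$ and $B=\lceil\log(k/s)\rceil$. On a path with $n\ge2(B+1)^k$ links and the lengths~\eqref{eq:lengths}, every randomized algorithm with speed-up $s$ has relative throughput at most $3s/k$.
\end{theorem}

\begin{proof}
Let $X$ be a multiple of $\ell_k$. The adversary works in stages. It keeps a current node $v$ and a vector $(b_1,\dots,b_k)\in\{0,\dots,B\}^k$ with the following properties.
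\begin{itemize}
\item The links before $v$ stay closed for the rest of the construction, and no packet is beyond $v$.
\item For each $c$, the packets of length $\ell_c$ at $v$ have total length $X$ in $\OFF$. In $\Alg$, their expected total length is at most $2^{-b_c}X$.
\end{itemize}
Initially $v$ is the first node, total length $X$ of each kind arrives there, and all $b_c$ are $0$.

Suppose that $\sum_{c:\,b_c<B}2^{-b_c}\ge2s$. The adversary gives $X/\ell_k$ consecutive $k$-gaps to link $v$. Let $\mu_cX$ be the expected total length of the $\ell_c$-packets that $\Alg$ sends in them. Since $\sum_c\mu_c\le s$, there is an index $u$ with $b_u<B$ and $\mu_u\le2^{-b_u-1}$. This index does not depend on the random bits. $\OFF$ uses these gaps for its $\ell_u$-packets. The stage then continues as follows.
\begin{enumerate}
\item If $u>1$, link $v$ gets enough $(u-1)$-gaps for $\OFF$ to send all its packets shorter than $\ell_u$.
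\item The next link gets enough $u$-gaps for $\OFF$ to forward all its packets of length at most $\ell_u$.
\item The node that these packets have reached becomes the current node. For each $c>u$, new $\ell_c$-packets of total length $X$ arrive there.
\end{enumerate}
$\Alg$ sends no $\ell_u$-packet in step~1 and no longer packet in step~2. So the properties hold again if we keep $b_c$ for $c<u$, increase $b_u$ by one, and reset $b_c$ to $0$ for $c>u$.

The vector increases lexicographically. Hence, after fewer than $(B+1)^k$ stages, which use at most $n-2$ links, we have $\sum_{c:\,b_c<B}2^{-b_c}<2s$. At that point $\Alg$ holds expected total length at most $(2s+k2^{-B})X\le3sX$ at the current node, while $\OFF$ holds $kX$. The adversary opens the remaining links until $\OFF$ has delivered these packets. Lemma~\ref{lem:repeat} completes the proof.
\end{proof}

\begin{corollary}\label{cor:upper}
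On a path with $n$ links and a suitable set of at most $\log n$ lengths, every randomized algorithm with speed-up $s$ has relative throughput
\begin{itemize}
\item[(a)] $O(\log\log\log n/\log n)$, if $s$ is constant;
\item[(b)] at most $1/2$, if $s\le(\log n-1)/14$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $k=\lfloor\log n/(2\log\log\log n)\rfloor$. Then $B+1\le\log\log n+2$, so $(B+1)^k\le n^{1/2+o(1)}$. For (b), take $k=\lceil6s\rceil\le7s$. Then $B=3$ and $2\cdot4^k\le2^{14s+1}\le n$.
\end{proof}

\section{Algorithm Round-Shift}\label{sec:rs}

We first decide which traffic to forward in an idealized setting. Section~\ref{sec:packets} returns to indivisible packets and gaps of unknown duration.

\subsection{The Slot Model}

Traffic consists of \emph{material} of classes $0,\dots,k-1$. The input is a sequence of events of two kinds, revealed one at a time. An \emph{injection} $(v,c)$ places one unit of class $c$ at node $v$. A \emph{slot} $(v,c)$ allows material of class at most $c$ to cross link $v$. In a slot, an offline schedule may move one whole unit. An online algorithm of \emph{width} $S$ may split units and move a total amount of at most $S$.

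Fix $\ep$ such that $1/\ep$ is an integer and $1/\ep\ge7$. Set
\[
D=\lceil\log k\rceil,\qquad N=n^2k/\ep,\qquad M=D/\ep,\qquad P=H/\ep,
\]
where $H$ is the least positive integer with
\begin{equation}\label{eq:H}
2^H\ge(H+1)\,nkN/\ep .
\end{equation}
Thus $H=O(\log(nk/\ep))$. The width of our algorithm will be
\begin{equation}\label{eq:S}
S=2H\bigl(D(M+1)+1\bigr)=O\bigl(\ep^{-1}\log^2k\,\log(nk/\ep)\bigr).
\end{equation}

The \emph{rank} of $c\in\{1,\dots,k-1\}$ is the largest $r$ such that $2^r$ divides $c$. It lies in $\{0,\dots,D-1\}$. We write $c^-=c-2^r$, which is $c$ with its lowest binary one cleared. Two distinct numbers of rank $r$ differ by at least $2^{r+1}$. Therefore
\begin{equation}\label{eq:rank}
\text{if $c_1<c_2$ have the same rank, then $c_1<c_2^-$.}
\end{equation}

\subsection{Algorithm Description}

Material travels in \emph{containers}. Each container has
\begin{itemize}
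\item a \emph{generation}, which never changes;
\item a \emph{label} in $\{0,\dots,k-1\}$, which changes only by a \emph{rounding} from $c$ to $c^-$;
\item a \emph{level} $a\in\{0,\dots,H\}$.
\end{itemize}
The $i$-th injection at a given pair $(v,c)$ creates a container at $v$ that holds the injected unit. It has generation $\lfloor\log_Ni\rfloor$, label $c$ and level $0$. A container that reaches level $H$ is \emph{retired} and takes no further part. The algorithm maintains the following invariant.
\begin{quote}
(I) A container of level $a$ that has been rounded $b$ times holds an amount of exactly $1-a/P-b/M$. All of this material has class at most the container's label.
\end{quote}
Since $a\le H$ and $b\le D$, the amount lies between $1-2\ep$ and $1$.

A \emph{pile} is the set of unretired containers at one node that have a given generation, level and label. A pile is \emph{tall} if it has at least $2P$ containers.

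\paragraph{Exchanges.}
Suppose that a node other than the sink has $M+2$ tall piles of the same generation and the same level $a$, whose labels $c_0<c_1<\dots<c_{M+1}$ are positive and have the same rank. An \emph{exchange} then does the following, using an initially empty pool of material at that node.
\begin{enumerate}
\item Take $P$ containers from the pile labelled $c_0$. Each moves to level $a+1$ and puts an amount $1/P$ into the pool.
\item For $i=1,\dots,M$ in this order, take one container from the pile labelled $c_i$ and round its label to $c_i^-$. Set its old contents aside, and refill it from the pool with $1/M$ less than it held. Then put the old contents into the pool.
\item If $a>0$, take $2P$ containers from the pile labelled $c_{M+1}$. Each moves to level $a-1$ and takes $1/P$ from the pool. If $a=0$, abandon the pool.
\end{enumerate}
After each event, the algorithm performs exchanges until none is possible. This terminates, because every exchange rounds some container. All free choices are made by a fixed rule.

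\paragraph{Forwarding.}
In a slot $(v,c)$, consider the tall piles at $v$ with label at most $c$. If there are none, do nothing. Otherwise let $g$ be their smallest generation. Each of these piles that has generation $g$ or $g+1$ sends one container across the link.

\subsection{Algorithm Analysis}

\begin{lemma}\label{lem:valid}
Exchanges are well defined and preserve (I). Round-Shift is a valid algorithm of width $S$.
\end{lemma}

\begin{proof}
By induction on $i$, just before the $i$-th rounding the pool holds an amount $1+(i-1)/M$, all of class at most $c_{i-1}$. This is enough to refill the container, and $c_{i-1}<c_i^-$ by~\eqref{eq:rank}. After step~2 the pool holds an amount $2$, of class at most $c_M$, which is what step~3 needs. So (I) is preserved.

When a slot begins, no exchange is possible. For each generation and level, a node therefore has at most $M+1$ tall piles of each of the $D$ ranks, and at most one with label $0$. Two generations and $H$ levels give at most $S$ piles. By (I), each container sent holds at most one unit, and its material is admissible in the slot.
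\end{proof}

Now fix a finite prefix of the input, and an optimal offline schedule for it that delivers $W\ge1$ units. Let $G=\lfloor\log_NW\rfloor$, so that $N^G\le W<N^{G+1}$. Call a container \emph{relevant} if its generation is at most $G$. Units injected at the same pair $(v,c)$ are interchangeable, so we may assume that the offline schedule delivers the earliest ones. Then every unit that it delivers created a relevant container.

\begin{lemma}\label{lem:retired}
At most $\ep W$ relevant containers are retired.
\end{lemma}

\begin{proof}
Let $R$ be the number of relevant containers created, so $R\le nkN^{G+1}\le nkNW$. Let $\Phi$ be the sum of $2^{\text{level}}$ over the relevant containers created so far, including those retired or delivered. Creations add $R$ to $\Phi$ in total.

An exchange involves only one generation. If that generation is at most $G$ and $a>0$, the exchange changes $\Phi$ by
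\[
P\,(2^{a+1}-2^a)-2P\,(2^a-2^{a-1})=0 .
\]
If $a=0$, it adds $P$. Each exchange performs $M$ roundings, and each container is rounded at most $D$ times. So there are at most $RD/M=\ep R$ exchanges of relevant containers, and
\[
\Phi\le R+\ep RP=(H+1)R .
\]
Each retired relevant container contributes $2^H$. By~\eqref{eq:H}, there are at most $\ep R/(nkN)\le\ep W$ of them.
\end{proof}

Call a slot \emph{stolen} if it moves a container of generation at most $G-2$.

\begin{lemma}\label{lem:stolen}
At most $\ep W$ slots are stolen. In a slot $(v,c)$ that is not stolen, every tall pile of relevant containers at $v$ with label at most $c$ sends a container.
\end{lemma}

\begin{proof}
At most $nkN^{G-1}$ containers have generation at most $G-2$, and each moves at most $n$ times. This gives at most $n^2kN^{G-1}=\ep N^G\le\ep W$ stolen slots. In any other slot that has a tall pile with label at most $c$, the forwarding rule has $g\ge G-1$. So every such pile of relevant containers has generation $g$ or $g+1$.
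\end{proof}

The next lemma shows that these are the only two significant losses. In particular, giving the same label to containers of different classes does no harm.

\begin{lemma}\label{lem:match}
Let $Q=2PkH(G+1)$. At least $(1-2\ep)W-nkQ$ containers reach the sink.
\end{lemma}

\begin{proof}
When one of the $W$ units that the offline schedule delivers is injected, we create a \emph{claim} with that unit's class and position. The claim is \emph{mobile} at first, and it moves with the unit in the offline schedule. Later it may be deleted, or it may become \emph{fixed} and stop moving.

We maintain an assignment of distinct relevant, unretired containers to the claims, with two properties:
\begin{itemize}
\item the label of the container is at most the class of the claim;
\item the container lies on the path from the claim's node to the sink, ends included.
\end{itemize}
A new claim gets the container created by its injection. Roundings and moves of containers preserve both properties. When an assigned container is retired, we delete its claim.

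It remains to treat a slot $(v,c)$ in which the offline schedule moves the unit of a mobile claim $x$, of class $c'\le c$. If the slot is stolen, we delete $x$. If it is not stolen and fewer than $Q$ claims of class $c'$ are fixed at $v$, we fix $x$ at $v$.

Otherwise the slot is not stolen and $Q$ claims of class $c'$ are fixed at $v$. We first arrange that one of these fixed claims, $y$, has its container strictly beyond $v$ after the slot. If one of them already has this before the slot, there is nothing to do. If not, all their $Q$ containers are at $v$. There are at most $kH(G+1)$ piles of relevant containers at $v$, so one pile contains at least $2P$ of these $Q$ containers. This pile is tall and has label at most $c'$. By Lemma~\ref{lem:stolen}, it sends some container $\tau'$. Let $\tau$ be one of the $2P$ containers and let $y$ be its claim. Before the slot, $\tau$ and $\tau'$ have the same node, label and generation. We may therefore interchange their roles in the assignment, after which $y$ has the container that moves.

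Now swap the containers of $x$ and $y$. This is valid because both claims are at $v$ and have class $c'$. The container of $x$ is then beyond $v$, so $x$ can move to the parent of $v$.

By Lemmas~\ref{lem:retired} and~\ref{lem:stolen}, at most $2\ep W$ claims are deleted. At most $nkQ$ claims are fixed at the end. All other claims are at the sink, and so are their containers.
\end{proof}

\begin{theorem}\label{thm:slot}
In the slot model, Round-Shift has width $S=O(\ep^{-1}\log^2k\,\log(nk/\ep))$. On every input prefix with offline optimum $W$, it delivers an amount of at least $(1-5\ep)W-C$.
\end{theorem}

\begin{proof}
The width is given by Lemma~\ref{lem:valid}. Since $Q$ grows only logarithmically with $W$, there is a constant $C$ with $nkQ\le\ep W+C$. By Lemma~\ref{lem:match}, at least $(1-3\ep)W-C$ containers arrive. By (I), each holds at least $1-2\ep$.
\end{proof}

\section{Lower Bounds for Packets}\label{sec:packets}

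We now simulate Round-Shift and let the real packets follow its material. Let $1<\alpha\le2\le\beta$, and let $\lambda_j=\beta^j\lambda_0$ for $j=0,\dots,J$. \emph{Band} $j$ is the interval $[\lambda_j,\alpha\lambda_j)$. Until Theorem~\ref{thm:main}, we assume that all packet lengths lie in at most $k$ known bands, and that
\begin{equation}\label{eq:speed}
s\,(1-1/\beta)\ge\alpha .
\end{equation}
We choose the common unit of time and length so that $\lambda_0=1/\ep$. With $S$ as in~\eqref{eq:S}, set
\[
\rho=\min\Bigl\{1,\ \frac{s}{12\beta S}\Bigr\}.
\]

\subsection{Algorithm Description}

\paragraph{The simulation.}
The classes of the slot model are the occupied bands, in increasing order. A slot of band $j$ admits the occupied bands up to $j$, and it is ignored if there are none. The \emph{age} of a gap is the time since it began. For an age $e\ge\lambda_0$, let $j(e)$ be the largest $j\le J$ with $\lambda_j\le e$. We feed the following events to Round-Shift.
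\begin{itemize}
\item When a packet of length $\ell$ arrives at $v$: $\lfloor\ell\rfloor$ injections of its band at $v$.
\item When a gap of link $v$ reaches an integer age $e\ge\lambda_0$: one slot of band $j(e)$ on link $v$.
\item When a gap of link $v$ reaches age $\lambda_j$: a further $\lfloor\alpha\lambda_j\rfloor$ slots of band $j$ on link $v$.
\end{itemize}
A gap of duration $e$ counts as reaching age $e$. Simultaneous events are processed in a fixed order, before any transmission is started at that instant.

Let $f_{v,c}(t)$ be the amount of material of band $c$ that has crossed link $v$ in the simulation by time $t$. Let $F_{v,c}(t)$ be the total length of the real packets of band $c$ that have crossed it. The \emph{debt} of link $v$ in band $c$ is
\[
d_{v,c}(t)=\rho f_{v,c}(t)-F_{v,c}(t).
\]

\paragraph{The transmissions.}
Each gap is divided into \emph{frames}, planned to end at the ages $\lambda_0,\lambda_1,\dots,\lambda_J$ and then at $2\lambda_J,3\lambda_J,\dots$. Whenever link $v$ is free, it picks the largest band $c$ such that
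\begin{itemize}
\item $d_{v,c}>0$ and a packet of band $c$ waits at $v$, and
\item at least $\alpha\lambda_c/s$ time remains until the planned end of the frame.
\end{itemize}
It sends a packet of that band. If no band qualifies, the link idles until the next frame or the next gap begins.

\subsection{Algorithm Analysis}

\begin{lemma}\label{lem:opt}
The slot-model input generated up to time $t$ has offline optimum at least $(1-\ep)L_{\OPT}(t)$.
\end{lemma}

\begin{proof}
Consider a successful offline transmission of a packet of band $c$ and length $\ell$, which occupies the ages $(x,x+\ell]$ of a gap. This interval contains at least $\lfloor\ell\rfloor$ slots of band $c$ or higher. Indeed, if $x<\lambda_c$, it contains the age $\lambda_c$, at which $\lfloor\alpha\lambda_c\rfloor\ge\lfloor\ell\rfloor$ slots are issued. Otherwise it contains at least $\lfloor\ell\rfloor$ integer ages, all above $\lambda_c$.

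Move the packet's $\lfloor\ell\rfloor$ units in these slots. Different transmissions on a link use different slots. Each unit's slots come strictly after its injection, in the order of its route. Finally, $\lfloor\ell\rfloor\ge(1-\ep)\ell$ because $\ell\ge1/\ep$.
\end{proof}

A frame is \emph{complete} if the gap lasts until its planned end. A complete frame that ends at age $e$ has band $j(e)$. We attribute each slot to the last complete frame of its gap that ended at or before the slot. The slot and the frame then have the same band.

\begin{lemma}\label{lem:frame}
Consider a complete frame of band $j$ on link $v$.
\begin{itemize}
\item[(a)] Its slots increase only the debts $d_{v,c}$ with $c\le j$, by at most $s\lambda_j/6$ in total.
\item[(b)] Let $c\le j$. Suppose that throughout the frame $d_{v,c}>0$ and $v$ holds a packet of band $c$. Then the frame carries packets of bands $c$ and higher with total length at least $s\lambda_j/6$.
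\end{itemize}
\end{lemma}

\begin{proof}
(a) The next frame has planned duration at most $(\beta-1)\lambda_j$. So at most $\alpha\lambda_j+(\beta-1)\lambda_j+1\le2\beta\lambda_j$ slots are attributed to the frame. Each adds at most $\rho S\le s/(12\beta)$ to the debts.

(b) Let $\kappa$ be $s$ times the duration of the frame. Then $\kappa\ge s(1-1/\beta)\lambda_j$. This gives $\kappa\ge s\lambda_j/2$ and, by~\eqref{eq:speed}, $\kappa\ge\alpha\lambda_c$. Hence band $c$ qualifies at the start of the frame. Packets of bands $c$ and higher are then sent without pause until less than $\alpha\lambda_c/s$ time remains, and all of them succeed. Their total length $x$ satisfies $x\ge\lambda_c$ and $x\ge\kappa-\alpha\lambda_c$. Thus $x\ge\kappa/(1+\alpha)\ge s\lambda_j/6$.
\end{proof}

\begin{lemma}\label{lem:debt}
All debts are bounded above by a constant.
\end{lemma}

\begin{proof}
A packet is sent only when its band has positive debt, so every debt is at least $-2\lambda_J$. We prove the upper bound by induction on $v$ from the leaves and, for each $v$, by downward induction on $c$.

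Let $A$ be the total length of the packets of band $c$ that have arrived at $v$ from outside, and let $u$ range over the children of $v$. Material is conserved, so $f_{v,c}\le A+\sum_uf_{u,c}$. Since $\rho\le1$, the packets of band $c$ held at $v$ have total length
\[
A+\sum_uF_{u,c}-F_{v,c}\ \ge\ d_{v,c}-\sum_ud_{u,c}.
\]
By the induction on $v$, there is therefore a constant $C_0\ge0$ such that $v$ holds a packet of band $c$ whenever $d_{v,c}>C_0$.

Suppose that $d_{v,c}(t)>C_0$, and let $[t',t]$ be the longest interval ending at $t$ on which this inequality holds. Put $Z=\sum_{c'\ge c}d_{v,c'}$. By the induction on $c$, the value of $Z$ just before $t'$ is at most a constant.

Every slot of link $v$ issued in $[t',t]$ is attributed either to a complete frame contained in $[t',t]$, or to one of at most two complete frames that began before $t'$. By Lemma~\ref{lem:frame}(a), the slots of the latter frames add at most $s\lambda_J/3$ to $Z$. Now take a complete frame contained in $[t',t]$. If its band is below $c$, its slots add nothing to $Z$. Otherwise, by Lemma~\ref{lem:frame}, its transmissions subtract from $Z$ at least as much as its slots add. Hence $Z(t)$ is at most a constant, and so is $d_{v,c}(t)\le Z(t)+2J\lambda_J$.
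\end{proof}

Apply Lemma~\ref{lem:debt} to the links that enter the sink. The algorithm delivers at least $\rho$ times the amount delivered in the simulation, minus a constant. By Theorem~\ref{thm:slot} and Lemma~\ref{lem:opt}, for all patterns and all $t$,
\begin{equation}\label{eq:final}
L_{\Alg}(t)\ \ge\ (1-6\ep)\,\rho\,L_{\OPT}(t)-C .
\end{equation}
Choosing the bands now gives the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $\eta>0$ such that the following holds for every single-sink tree with $n$ links and every set of lengths with at most $k$ scales.
\begin{itemize}
\item[(a)] For every $s\ge4$ and $\ep\in(0,1)$, there is a deterministic online algorithm with speed-up $s$ such that, for all patterns and all $t$,
\[
L_{\Alg}(t)\ \ge\ (1-\ep)\,\min\Bigl\{1,\ \frac{\eta\,\ep\,s}{\log^2k\,\log(nk/\ep)}\Bigr\}\,L_{\OPT}(t)-C .
\]
In particular, speed-up $4$ gives relative throughput $\Omega(1/(\log^2k\,\log(nk)))$, and speed-up $O(\ep^{-1}\log^2k\,\log(nk/\ep))$ gives relative throughput at least $1-\ep$.
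\item[(b)] For every $\delta\in(0,1]$, there is a randomized online algorithm with speed-up $1+\delta$ whose relative throughput against an oblivious adversary is at least
\[
\frac{\eta\,\delta^2}{\log(2/\delta)\,\log^2k\,\log(nk)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $\alpha=\beta=2$ and $\lambda_0=\lmin$. The bands cover all lengths, at most $k$ of them are occupied, and~\eqref{eq:speed} holds. Apply~\eqref{eq:final} and~\eqref{eq:S} with $1/\lceil6/\ep\rceil$ in place of $\ep$.

(b) Take $\alpha=1+\delta/2$ and $\beta=\alpha^m$, where $m$ is the least integer with $\alpha^m\ge4/\delta$. Then $\beta\le6/\delta$ and $m=O(\delta^{-1}\log(2/\delta))$. Condition~\eqref{eq:speed} holds because $(1+\delta)(1-\delta/4)\ge1+\delta/2$.

The algorithm draws $r$ uniformly from $\{0,\dots,m-1\}$, sets $\lambda_0=\alpha^r\lmin$, and ignores the packets outside the resulting bands. Since $\beta/\alpha>2$, an interval $[x,2x)$ meets at most one band. So at most $k$ bands are occupied. Every length lies in a band for exactly one value of $r$. The optima of the $m$ restricted inputs therefore sum to at least $L_{\OPT}(t)$. By~\eqref{eq:final} with $\ep=1/12$,
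\[
\E[L_{\Alg}(t)]\ \ge\ \frac{\rho}{2m}\,L_{\OPT}(t)-C ,
\]
where $\rho\ge\delta/(72S)$. The claim follows from~\eqref{eq:S}.
\end{proof}

Let $T^*(n,k,s)$ be the best relative throughput of a deterministic algorithm with speed-up $s$, in the worst case over single-sink trees with $n$ links and sets of lengths with at most $k$ scales.

\begin{corollary}\label{cor:tight}
Let $\log n\le k\le2^{(\log n)^{o(1)}}$. For every constant $s\ge4$,
\[
T^*(n,k,s)=(\log n)^{-1\pm o(1)} .
\]
For every fixed $\ep\in(0,1/2)$, the speed-up needed for $T^*(n,k,s)\ge1-\ep$ is $(\log n)^{1\pm o(1)}$. Both statements remain true if randomized algorithms are allowed.
\end{corollary}

\begin{proof}
In this range, $\log^2k\,\log(nk)=(\log n)^{1+o(1)}$. Combine Theorem~\ref{thm:main}(a) with Corollary~\ref{cor:upper}.
\end{proof}

\section{Conclusions}

Instantaneous feedback remains useful over many hops. With one sink and a constant speed-up, a central online scheduler stays within a factor polylogarithmic in $n$ and $k$ of the offline optimum, under any load and any errors. A polylogarithmic speed-up brings it within any fixed $\ep$ of that optimum. Unlike on a single link, no constant speed-up achieves this on all trees.

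Several questions remain. When $k$ is a power of $n$, the loss at speed-up $4$ lies between $\Omega(\log n/\log\log\log n)$ and $O(\log^3n)$, and we do not know the exponent. We also do not know whether a polylogarithmic loss is possible deterministically with $1<s<4$, or with randomization and $s=1$. Round-Shift uses only the containers at one node to make each decision, but the simulation passes their descriptions to the parent instantly. A version whose control messages share the unreliable links would be of interest. Finally, our algorithm may never deliver some packets, so fairness and delay are not addressed.

\appendix
\section*{APPENDIX}

\section{Deterministic Algorithms without Speed-up}

The following bound repeats the single-link adversary of~\cite{FGKWZ} at every hop.

\begin{proposition}
Let $\ell_0<\dots<\ell_m$ be any lengths, with $m\le n$. On a path with $n$ links, every deterministic algorithm without speed-up has relative throughput at most $1/(m+1)$.
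\end{proposition}

\begin{proof}
Initially, $X$ packets of length $\ell_0$ arrive at the first node. For $j=1,\dots,m$, stage $j$ opens only the $j$-th link. At its start, $\Alg$ has only $\ell_0$-packets at the $j$-th node, and $\OFF$ has there a \emph{cargo} of packets shorter than $\ell_j$. Then $X$ packets of length $\ell_j$ arrive at this node.

There are two kinds of gaps. If $\Alg$ starts an $\ell_j$-packet at the beginning of the gap, or if $\OFF$ has no $\ell_j$-packet left, then $\OFF$ sends a cargo packet. Otherwise $\OFF$ sends an $\ell_j$-packet. In both cases the gap ends when the transmission of $\OFF$ does, so $\Alg$ never completes an $\ell_j$-packet. The stage ends when the whole cargo has crossed. Everything that $\OFF$ sent in the stage is the next cargo. After stage $m$, the remaining links are opened until $\OFF$ has delivered its cargo.

Let $Y\le X\ell_0$ be the total length that $\Alg$ delivers. In stage $j$, $\OFF$ sends $\ell_j$-packets of total length at least $Y$. This is clear if it sends all $X$ of them. If it does not, then $\Alg$ made progress only in gaps of the second kind, so those gaps have total duration at least $Y$. Thus $\OFF$ delivers at least $X\ell_0+mY\ge(m+1)Y$, and Lemma~\ref{lem:repeat} applies.
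\end{proof}

\section{Several Destinations}

\begin{proposition}
On a path with $k+1$ links in which packets have individual destinations, with the lengths~\eqref{eq:lengths}, every randomized algorithm with speed-up $s$ has relative throughput at most $s/k$.
\end{proposition}

\begin{proof}
Let the nodes be $v_0,\dots,v_{k+1}$, and let $X$ be a multiple of $\ell_k$. For each $c$, packets of length $\ell_c$ and total length $X$ arrive at $v_0$, with destination $v_{k+2-c}$. The first link gets $X/\ell_k$ consecutive $k$-gaps and is then closed. For some $u$, the $\ell_u$-packets that $\Alg$ sends in these gaps have expected total length at most $sX/k$. $\OFF$ sends all its $\ell_u$-packets.

The links from $v_1$ to $v_{k+2-u}$ now get enough $u$-gaps for $\OFF$ to deliver these packets. Longer packets cannot leave $v_1$, and shorter ones cannot reach their destinations. So $\Alg$ delivers expected total length at most $sX/k$, while $\OFF$ delivers $X$. The proof of Lemma~\ref{lem:repeat} does not use that there is only one sink, so that lemma gives the claim.
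\end{proof}

\end{document}
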